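# Variance Reduced Polyak Steps: A shorter proof and sharper rates for MSAG

Claude

*Autonomous unpublished manuscript*

**Abstract**

MSAG is the Stochastic Average Gradient method with a step size computed from the optimal objective value. Gower, Kunstner and Schmidt showed that on a sum of $n$ smooth convex functions it converges at the rate $\mathcal{O}(n^2L_{\max}/t)$, and linearly under the Polyak-Łojasiewicz condition. We give a shorter, self-contained proof. It needs no estimate of the error or the second moment of the gradient estimator. Smoothness is used once, to compare the model with the objective at a single point. The proof also improves the result: the rates become $nL/t$ and $(1-\mu/(2nL))^t$, where $L\le L_{\max}$ is the smoothness constant of the average.

**Keywords:** Finite sums, variance reduction, stochastic average gradient, Polyak step size, affine minorants.

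## 1. Introduction

We want to minimize an average of convex differentiable functions,

$$\min_{x\in\mathbb{R}^d} f(x), \qquad f(x) := \frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

The set $X_*$ of minimizers is assumed to be nonempty, and the minimum $f^*$ is assumed to be known.

Gower, Kunstner and Schmidt [4] use $f^*$ to set the step size of SAG (Stochastic Average Gradient) [9], and call the resulting method MSAG. Let $\bar x_t := \frac1t\sum_{k=0}^{t-1}x_k$ be the average of its iterates. Their main result [4, Theorem 2] states that if every $f_i$ is $L_{\max}$–smooth, then

$$\mathbb{E}[f(\bar x_t)-f^*]\le \frac{2L_{\max}n(2n-1)}{t}\|x_0-x_*\|^2, \tag{2}$$

and that if $f$ is also $\mu$–PL (Polyak-Łojasiewicz), then

$$\mathbb{E}\|x_{k+1}-x_*\|^2\le\Big(1-\frac{\mu}{4L_{\max}n(2n-1)}\Big)\mathbb{E}\|x_k-x_*\|^2. \tag{3}$$

In (2), $x_*$ is any minimizer.¹ In (3) it must be read as the minimizer nearest to $x_k$, since a run started at a different minimizer never moves.

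We prove both bounds, with better constants, by a more direct argument.

¹ We correct three misprints in [4]. The factor $1/t$ is missing from its definition of $\bar x_t$, its equation (12) has $x_k$ in place of $x_0$, and its equation (5) has a factor $1/n$ that is absent from its Algorithm 1 and its proofs.

### 1.1. Background

Our proof draws on work about incremental methods and about the Polyak step size.

**Incremental methods.** The analysis of SAG with a constant step size in [9] is long and computer aided. Zhu, Heath and Mitra [10] recently gave a short high-probability analysis, also for a constant step size that depends on the smoothness constant. Neither covers MSAG. Tracking an average of lower bounds, one of which is refreshed at each iteration, is familiar from the analysis of MISO [6].

The only earlier proof of (2) and (3) that we know is the one in [4]. It first uses a three-point identity to compute the expected Bregman divergence between the iterate and the stored points. It then applies Jensen's inequality to $(a,b)\mapsto a^2/b$, which separates the numerator of the progress term from its denominator. Finally it bounds the expected denominator, by splitting the gradient estimate into the true gradient and an error and applying co-coercivity to each $f_i$.²

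**Polyak steps.** The step of Polyak [8] is a projection onto the set where a linearization of $f$ is at most $f^*$. Devanathan and Boyd [2] study the same projection for general minorants. For deterministic gradient descent, Barré, Taylor and d'Aspremont [1] obtain sharper rates for Polyak-type steps from inequalities that retain the term $\|\nabla f(x_k)\|^2/2L$. We retain the analogous term for the SAG model. We obtain it by the device used in the textbook proof of co-coercivity [7, Theorem 2.1.5].

² Equation (46) of [4] uses $2L_{\max}$ where its Proposition 4 supplies $4L_{\max}$, so that argument as written loses a factor of two against (2) and (3). Our result implies both bounds with the stated constants.

### 1.2. Contributions

**A shorter proof.** Each step of MSAG decreases the squared distance to a minimizer by a sum of two nonnegative terms, displayed in (9). The proof in [4] keeps the first, which has the squared norm of the gradient estimate in its denominator. We keep the second, in which this norm cancels. The two-variable Jensen inequality and the second moment bound are then unnecessary. The remaining ingredient, inequality (8), is in substance Propositions 2 and 3 and Lemma 7 of [4]. We reprove it in a few lines, without Bregman divergences.

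**Better rates from a weaker assumption.** Only the average $f$ needs to be smooth, and both constants improve by a factor of at least $4n-2$ (Table 1). The authors of [4] ask whether their extra factors of $n$ come from the analysis or from not knowing $L_{\max}$. In the convex case the extra factor comes from the analysis, and the factor $n$ that remains is necessary (Appendix C). Our linear rate is still slower than that of SAG with known $L_{\max}$ on large ill-conditioned problems.

| Analysis | convex | convex, smooth | convex, smooth, $\mu$–PL |
|---|---|---|---|
| [4] | $nGR/\sqrt t$ | $2n(2n-1)L_{\max}R^2/t$ | $\big(1-\frac{\mu}{4n(2n-1)L_{\max}}\big)^t$ |
| This paper | $nGR/\sqrt t$ | $nLR^2/t$ | $\big(1-\frac{\mu}{2nL}\big)^t$ |

Table 1: Rates for MSAG. Here $R=\|x_0-x_*\|$, and $G$ is the gradient bound of Theorem 1.

## 2. MSAG and its Model

MSAG stores one tangent plane for each $f_i$. Fix $x_0$ and set $q_i^{-1}=x_0$ for all $i$. At iteration $k\ge0$, draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past. Set $q_{i_k}^k=x_k$, and keep $q_i^k=q_i^{k-1}$ for $i\neq i_k$. The stored planes and their average are

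$$\ell_i^k(x):=f_i(q_i^k)+\langle\nabla f_i(q_i^k),x-q_i^k\rangle,\qquad \bar\ell_k:=\frac1n\sum_{i=1}^n\ell_i^k. \tag{4}$$

We call the affine function $\bar\ell_k$ the *model*. Its slope is the SAG gradient estimate $\bar g_k=\frac1n\sum_i\nabla f_i(q_i^k)$. Convexity gives

$$\ell_i^k\le f_i\qquad\text{and}\qquad\bar\ell_k\le f. \tag{5}$$

The method analyzed in [4] (Algorithm 1 there, with the step size in equations (26) and (34)) is

$$x_{k+1}=x_k-\eta_k\bar g_k,\qquad \eta_k:=\frac{\delta_k}{\|\bar g_k\|^2},\qquad \delta_k:=\max\{\bar\ell_k(x_k)-f^*,\,0\}. \tag{6}$$

If $\bar g_k=0$ we set $\eta_k=0$. The model is then a constant, which is at most $f^*$ by (5), so $\delta_k=0$. Thus in every case

$$\eta_k\|\bar g_k\|^2=\delta_k. \tag{7}$$

We write $\mathbb{E}_k$ for the expectation conditioned on $i_0,\dots,i_{k-1}$. These indices determine $x_k$ and every $\ell_i^{k-1}$. Each random variable below takes finitely many values, so all expectations exist.

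## 3. Convergence Theorems

Both theorems follow from the next description of a single iteration. The proofs are in Appendix B.

**Proposition 1** *Let each $f_i$ be convex and differentiable. For all $k\geq0$ and $x_*\in X_*$, the iterates (6) satisfy*

$$\mathbb{E}_k[\delta_k]\ge\frac{f(x_k)-f^*}{n}, \tag{8}$$

$$\|x_k-x_*\|^2-\|x_{k+1}-x_*\|^2=\eta_k\delta_k+2\eta_k\big(f^*-\bar\ell_k(x_*)\big). \tag{9}$$

Both terms on the right of (9) are nonnegative, by (5) and (6). The first gives the non-smooth rate of [4, Theorem 1], which we include for completeness.

**Theorem 1** *[Bounded gradients] Let each $f_i$ be convex and differentiable, and let $x_*\in X_*$. Suppose that $\|\nabla f_i(x)\|\le G$ for all $i$ whenever $\|x-x_*\|\le\|x_0-x_*\|$. Then for all $t\geq1$,*

$$\mathbb{E}[f(\bar x_t)-f^*]\le\frac{nG}{\sqrt t}\|x_0-x_*\|.$$

The second term gives the main result. Recall that $f$ is $L$–smooth if $\nabla f$ is $L$–Lipschitz, and $\mu$–PL if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $L,\mu>0$.

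**Theorem 2** *[Smooth average] Let each $f_i$ be convex and differentiable, and let $f$ be $L$–smooth. Then for all $x_*\in X_*$ and $t\ge1$,*

$$\mathbb{E}[f(\bar x_t)-f^*]\le\frac{nL}{t}\|x_0-x_*\|^2. \tag{10}$$

*Suppose that $f$ is also $\mu$–PL, and let $p_k$ be the point of $X_*$ nearest to $x_k$. Then for all $k\ge0$,*

$$\mathbb{E}\|x_{k+1}-p_{k+1}\|^2\le\mathbb{E}\|x_{k+1}-p_k\|^2\le\Big(1-\frac{\mu}{2nL}\Big)\mathbb{E}\|x_k-p_k\|^2. \tag{11}$$

If every $f_i$ is $L_{\max}$–smooth, then so is $f$. Taking $L=L_{\max}$ and using $n\le 2n(2n-1)$, we see that (10) implies (2) and (11) implies (3). When the minimizer is unique, $p_k=x_*$ for all $k$.

## Appendix A. An Auxiliary Lemma

The linear rate uses the known fact that the PL condition implies quadratic growth. It is quoted in [4] from [5]. To be self-contained we include a proof, by the standard Ekeland-type argument for error bounds (see for instance [3]).

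**Lemma 1 ([5], Theorem 2)** *If $f$ is differentiable and $\mu$–PL, then $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X_*)^2$ for all $x$.*

**Proof** Let $h=\sqrt{f-f^*}$ and $0<c<\sqrt{\mu/2}$. The function $z\mapsto h(z)+c\|z-x\|$ is continuous and coercive, so it has a minimizer $y$. By the triangle inequality, $h(z)\ge h(y)-c\|z-y\|$ for all $z$.

If $h(y)>0$, then $h$ is differentiable at $y$ and this forces $\|\nabla h(y)\|\le c$. But the PL condition gives $\|\nabla h(y)\|=\|\nabla f(y)\|/(2h(y))\ge\sqrt{\mu/2}$, a contradiction. So $y\in X_*$, and comparing $y$ with $z=x$ gives $c\|y-x\|\le h(x)$. Now let $c\uparrow\sqrt{\mu/2}$. ■

## Appendix B. Proofs of the Convergence Theorems

### B.1. Proof of Proposition 1

**Proof** We follow the value of the current model at the current point. It starts at $\bar\ell_{-1}(x_0)=f(x_0)\ge f^*$. Refreshing a plane cannot lower it, because by (4) and (5),

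$$\bar\ell_k(x_k)=\bar\ell_{k-1}(x_k)+\tfrac1n\big(f_{i_k}(x_k)-\ell_{i_k}^{k-1}(x_k)\big)\ge\bar\ell_{k-1}(x_k). \tag{12}$$

By (6) and (7), taking a step changes it to

$$\bar\ell_k(x_{k+1})=\bar\ell_k(x_k)-\delta_k=\min\{\bar\ell_k(x_k),f^*\}.$$

So by induction the value never falls below $f^*$, and for all $k\ge0$,

$$\bar\ell_k(x_k)\ge\bar\ell_{k-1}(x_k)\ge f^*\qquad\text{and}\qquad\bar\ell_k(x_{k+1})=f^*. \tag{13}$$

In particular $\delta_k=\bar\ell_k(x_k)-f^*$. Averaging the equality in (12) over $i_k$ gives

$$\mathbb{E}_k[\delta_k]=\big(1-\tfrac1n\big)\big(\bar\ell_{k-1}(x_k)-f^*\big)+\tfrac1n\big(f(x_k)-f^*\big).$$

The first term is nonnegative by (13), which proves (8).

For (9), expand the square of $x_k-x_*=(x_{k+1}-x_*)+\eta_k\bar g_k$ to get

$$\|x_k-x_*\|^2-\|x_{k+1}-x_*\|^2=\eta_k^2\|\bar g_k\|^2+2\eta_k\langle\bar g_k,x_{k+1}-x_*\rangle.$$

The first term is $\eta_k\delta_k$ by (7). The inner product is $\bar\ell_k(x_{k+1})-\bar\ell_k(x_*)=f^*-\bar\ell_k(x_*)$ by (13). ■

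### B.2. Proof of Theorem 1

**Proof** Let $R=\|x_0-x_*\|$. By (9), every iterate, and hence every $q_i^k$, lies within distance $R$ of $x_*$. Thus $\|\bar g_k\|\le G$, and (7) gives $\delta_k^2\le G^2\eta_k\delta_k$. Summing (9) gives $\sum_{k<t}\eta_k\delta_k\le R^2$, so $\sum_{k<t}\delta_k\le GR\sqrt t$ by Cauchy-Schwarz. By convexity and (8),

$$\mathbb{E}[f(\bar x_t)-f^*]\le\frac1t\sum_{k<t}\mathbb{E}[f(x_k)-f^*]\le\frac nt\,\mathbb{E}\sum_{k<t}\delta_k\le\frac{nGR}{\sqrt t}.\qquad\blacksquare$$

### B.3. Proof of Theorem 2

**Proof** Let $x_*\in X_*$. Since $\nabla f(x_*)=0$, smoothness gives $f(x_*+v)\le f^*+\frac L2\|v\|^2$ for all $v$. Take $v=\bar g_k/L$ and use (5):

$$\bar\ell_k(x_*)+\frac{\|\bar g_k\|^2}{L}=\bar\ell_k\Big(x_*+\frac{\bar g_k}{L}\Big)\le f\Big(x_*+\frac{\bar g_k}{L}\Big)\le f^*+\frac{\|\bar g_k\|^2}{2L}.$$

Hence $f^*-\bar\ell_k(x_*)\ge\|\bar g_k\|^2/(2L)$. Keeping only the second term of (9) and using (7),

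$$\|x_k-x_*\|^2-\|x_{k+1}-x_*\|^2\ge\frac{\eta_k\|\bar g_k\|^2}{L}=\frac{\delta_k}{L}.$$

Taking $\mathbb{E}_k$ and applying (8) gives

$$\mathbb{E}_k\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\frac{f(x_k)-f^*}{nL}. \tag{14}$$

Take full expectations in (14) and sum over $k<t$. By convexity,

$$\mathbb{E}[f(\bar x_t)-f^*]\le\frac1t\sum_{k<t}\mathbb{E}[f(x_k)-f^*]\le\frac{nL}{t}\|x_0-x_*\|^2,$$

which is (10).

For (11), the point $p_k$ is determined by $i_0,\dots,i_{k-1}$, so we may take $x_*=p_k$ in (14). Lemma 1 gives $f(x_k)-f^*\ge\frac\mu2\|x_k-p_k\|^2$, and taking expectations yields the second inequality in (11). The first holds because $p_{k+1}$ is the minimizer nearest to $x_{k+1}$. ■

## Appendix C. The Remaining Factor of $n$

The factor $n$ in (10) cannot be replaced by anything smaller than $n/64$, even when $L=L_{\max}$.

Take $d=1$, $f_i(x)=\frac L2x^2$ for all $i$, and $x_0=1$. Then $x_*=0$ and $f^*=0$. Solving $\bar\ell_k(x_{k+1})=0$ gives

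$$x_{k+1}=\frac{\sum_i (q_i^k)^2}{2\sum_i q_i^k},$$

so by induction all iterates lie in $(0,1]$. At most $k$ of the points $q_i^k$ differ from $1$. For $k\le n/2$ the numerator is therefore at least $n/2$ and the denominator is at most $2n$, so $x_{k+1}\ge1/4$. With $t=\lceil n/2\rceil$, every run has $\bar x_t\ge1/4$, and hence

$$f(\bar x_t)-f^*\ge\frac{L}{32}\ge\frac{nL}{64\,t}\|x_0-x_*\|^2.$$
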